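\documentclass[11pt, leqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\id}{\mathrm{id}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}

\begin{document}
\addtolength{\baselineskip}{0.2\baselineskip}

\title{Gaussian Envelopes for Transformed Beta Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In terms of the maximal density ratio, beta distributions with a fixed mean other than $1/2$ stay away from all Gaussian distributions, however large their parameters are. We ask whether a single change of variables can repair this for all parameters at once. Up to affine maps, exactly one monotone transformation does so, namely the distribution function of $\mathrm{Beta}(1/3,1/3)$. It makes $\mathrm{Beta}(a,b)$ strongly log-concave for all $a,b > 1/3$, and the logarithm of the optimal density ratio is asymptotically $(1/a + 1/b - 1/(a+b))/54$. For Dirichlet distributions, the smooth transformations which lead to independent Gaussian coordinates correspond precisely to binary trees. With three categories there are no further solutions, even if correlations are allowed.
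\end{abstract}

\paragraph{MSC2020 subject classifications:} Primary 62E17; 60E15, Secondary 62E10; 33B20.

\section{Introduction}

A strong way to compare a distribution $Q$ with an approximation $P$ is the maximal ratio $\rho(Q,P) := \sup_S Q(S)/P(S)$, which equals the essential supremum of the density ratio. It is multiplicative for product measures, and for all events $S$,
\begin{equation}
\label{ineq:rho}
	Q(S) \ \le \ \rho(Q,P) P(S) , \qquad
	|Q(S) - P(S)| \ \le \ 1 - \rho(Q,P)^{-1} ,
\end{equation}
see D{\"u}mbgen et al.\ (2021). Henzi and D{\"u}mbgen (2023, Section~5) found the best Gaussian approximation of the symmetric distribution $\mathrm{Beta}(a,a)$ in this sense and showed that it satisfies $\log \rho = 1/(4a) + O(a^{-2})$. Their result has no direct counterpart for asymmetric beta distributions, as we shall see. This suggests the following question: is there one transformation of $(0,1)$, not depending on the parameters, after which all beta distributions with large parameters are nearly Gaussian in this sense, and if so, how many are there?

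For a monotone function $T : (0,1) \to \R$ and $X \sim \mathrm{Beta}(a,b)$, we thus consider
\[
	R_T(a,b) \ := \ \inf_{\mu \in \R, \, \sigma > 0}
		\rho \bigl( \LL(T(X)), \NN(\mu,\sigma^2) \bigr) .
\]
We write $\beta_{a,b}(x) = B(a,b)^{-1} x^{a-1}(1-x)^{b-1}$ and $B_{a,b}$ for the density and distribution function of $X$, and
\[
	K(p,x) \ := \ p \log \frac{p}{x} + (1-p) \log \frac{1-p}{1-x} , \quad p,x \in (0,1) .
\]
Section~\ref{sec:Lower} gives a lower bound for $R_T$ and the exact limit on the original scale. In Section~\ref{sec:Approx} we show that a transformation of Anscombe (1964), designed to remove the cubic term of the binomial log-likelihood, has a global convexity property. This leads to explicit bounds for $R_T$ and to its exact asymptotic behavior, and it extends the Gaussian envelope of Marsaglia and Tsang (2000) from gamma to beta distributions. In Section~\ref{sec:Unique} we show that no other monotone transformation works. Section~\ref{sec:Dirichlet} treats Dirichlet distributions, for which there are several solutions. The proofs are collected in Section~\ref{sec:Proofs}.

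\section{A lower bound}
\label{sec:Lower}

If $T$ is constant on an interval, then $T(X)$ has an atom and $R_T \equiv \infty$. Since $R_{-T} = R_T$, it suffices to consider strictly increasing functions. If $T$ is differentiable at $p \in (0,1)$, let
\[
	L_T(p) \ := \ \sup_{x \ne p} \, \frac{|T(x) - T(p)|}{T'(p) \sqrt{2 p(1-p) K(p,x)}}
	\ \in \ [1,\infty] ,
\]
with $L_T(p) = \infty$ if $T'(p) = 0$.

\begin{Proposition}
\label{prop:Lower}
If $T$ is strictly increasing and differentiable at $p$, then
\[
	\liminf_{m \to \infty} \, R_T(mp, m(1-p)) \ \ge \ L_T(p) .
\]
For $T = \id$, the limit exists and equals $L_\id(p)$. Moreover, $L_\id(p) > 1$ for $p \ne 1/2$, and $L_\id(p) \to \infty$ as $p(1-p) \to 0$.
\end{Proposition}

For instance, $x = 0.65$ shows that $L_\id(0.1) > 1.59$. The reason is that a Gaussian envelope has to cover the longer tail of the beta distribution, which inflates its standard deviation by the factor $L_\id(p)$.

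\section{Gaussian approximation of $\mathrm{Beta}(a,b)$}
\label{sec:Approx}

From now on, let $g(x) := (x(1-x))^{1/3}$ and
\[
	\tau(x) \ := \ \int_0^x g(y)^{-2} \, \d y \ = \ B(1/3,1/3) \, B_{1/3,1/3}(x) .
\]
It is known that in this parametrization, the third derivative of a binomial log-likelihood vanishes at its maximizer (Anscombe, 1964; Sprott, 1973). Our starting point is that the curvature has its global minimum there.

\begin{Lemma}
\label{lem:Convex}
For $q \in (0,1)$, let $\psi_q(u) := K(q,\tau^{-1}(u))$. Then, with $x = \tau^{-1}(u)$,
\[
	\psi_q''(u) \ = \ \frac{g(x)}{3} \Bigl( 1 + \frac{q}{x} + \frac{1-q}{1-x} \Bigr) \ \ge \ g(q) ,
\]
with equality if and only if $x = q$. In particular, for all $q,x \in (0,1)$,
\begin{equation}
\label{ineq:K}
	K(q,x) \ \ge \ \frac{(q(1-q))^{1/3}}{2} \bigl( \tau(x) - \tau(q) \bigr)^2 .
\end{equation}
\end{Lemma}

Pinsker's inequality $K(q,x) \ge 2(x-q)^2$ has the correct leading term as $x \to q$ only if $q = 1/2$. Inequality \eqref{ineq:K} has it for every $q$.

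For $a,b > 1/3$, define $\tilde{a} := a - 1/3$, $\tilde{b} := b - 1/3$, $n := \tilde{a} + \tilde{b}$, $q := \tilde{a}/n$ and
\[
	\mu_{a,b} \ := \ \tau(q) , \qquad
	\sigma_{a,b} \ := \ (\tilde{a} \tilde{b} n)^{-1/6} , \qquad
	C_{a,b} \ := \ \sqrt{2\pi} \, \sigma_{a,b} \, \frac{q^{\tilde{a}} (1-q)^{\tilde{b}}}{B(a,b)} .
\]
The shift by $1/3$ is familiar from Peizer and Pratt (1968), and $q$ is Kerman's (2011) approximation of the median.

\begin{Theorem}
\label{thm:Envelope}
Let $X \sim \mathrm{Beta}(a,b)$ with $a,b > 1/3$. The density $f$ of $\tau(X)$ satisfies $(\log f)'' \le - \sigma_{a,b}^{-2}$ on $(0,\tau(1))$, with equality at its mode $\mu_{a,b}$, and
\[
	\rho \bigl( \LL(\tau(X)), \NN(\mu_{a,b}^{}, \sigma_{a,b}^2) \bigr) \ = \ C_{a,b} .
\]
If in addition $a + b \ge 1$, then
\[
	\log C_{a,b} \ \le \ \frac{1}{24 a - 8} + \frac{1}{24 b - 8} - \frac{1}{36(a+b)} .
\]
\end{Theorem}

A slightly smaller variance gains one third of the error, and asymptotically nothing more can be gained.

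\begin{Theorem}
\label{thm:Optimal}
Let $\Delta := 1/\tilde{a} + 1/\tilde{b} - 1/n$. As $\min(a,b) \to \infty$, with no restriction on $a/b$,
\[
	\log C_{a,b} \ = \ \frac{\Delta}{36} + O(\Delta^2)
	\quad\text{and}\quad
	\log R_\tau(a,b) \ = \ \frac{\Delta}{54} + O(\Delta^{3/2}) .
\]
Up to the remainder, the latter value is attained by $\NN \bigl( \mu_{a,b}^{}, \sigma_{a,b}^2/(1 + \Delta/27) \bigr)$.
\end{Theorem}

\begin{Remark}[The symmetric case]
For $a = b$ we obtain $a \log R_\tau(a,a) \to 1/36$. The optimal constant on the original scale is $1/4$ (Henzi and D{\"u}mbgen, 2023, Section~5). So even in this case the transformation reduces the error by a factor of nine.
\end{Remark}

\paragraph{Numerical example.}
To four decimals, $C_{1,1} = 1.0854$, $C_{5,5} = 1.0096$, $C_{4,8} = 1.0094$ and $C_{100,900} = 1.0003$. For comparison, Henzi and D{\"u}mbgen (2023) report $R_\id(5,5) = 1.0582$.

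\medskip

For a single tail probability, one may let the transformation depend on $(a,b)$, and far in the tails this is more accurate, see Alfers and Dinges (1984). A fixed transformation has the advantage of preserving the order relations between different beta variables. Theorem~\ref{thm:Envelope} and \eqref{ineq:rho} give the following result at once.

\begin{Corollary}
\label{cor:Ranks}
Let $X_i \sim \mathrm{Beta}(a_i,b_i)$, $1 \le i \le N$, be independent with $a_i,b_i > 1/3$, and let $Z_i \sim \NN(\mu_{a_i,b_i}^{}, \sigma_{a_i,b_i}^2)$ be independent, too. Let $Q$ and $P$ be the distributions of the rank vectors of $(X_i)_i$ and $(Z_i)_i$, respectively. Then $\rho(Q,P) \le \prod_i C_{a_i,b_i}$. In particular, with the standard Gaussian distribution function $\Phi$,
\[
	\Pr(X_1 > X_2) \ \le \ C_{a_1,b_1} C_{a_2,b_2} \,
		\Phi \biggl( \frac{\mu_{a_1,b_1} - \mu_{a_2,b_2}}
			{(\sigma_{a_1,b_1}^2 + \sigma_{a_2,b_2}^2)^{1/2}} \biggr) .
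\]
\end{Corollary}

\paragraph{Gamma distributions.}
Since $b^{1/3} \tau(y/b) \to 3 y^{1/3}$ as $b \to \infty$, the limiting form of $\tau$ is the cube root of Wilson and Hilferty (1931). With $x = qy$ and $q \to 0$, inequality \eqref{ineq:K} becomes
\[
	y - 1 - \log y \ \ge \ (9/2) (y^{1/3} - 1)^2 , \quad y > 0 .
\]
This special case is known. It underlies the gamma generator of Marsaglia and Tsang (2000).

\section{Uniqueness of the transformation}
\label{sec:Unique}

For smooth $T$, the condition $L_T \equiv 1$ forces the cubic term of $K(p,T^{-1}(\cdot))$ at $T(p)$ to vanish, which is Anscombe's differential equation. The next result needs no smoothness, and not even continuity.

\begin{Theorem}
\label{thm:Unique}
For a monotone function $T : (0,1) \to \R$, the following statements are equivalent:
\begin{itemize}
\item[(i)] $\liminf_{m \to \infty} R_T(mp,m(1-p)) = 1$ for almost all $p \in (0,1)$;
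\item[(ii)] $R_T(a,b) \to 1$ as $\min(a,b) \to \infty$;
\item[(iii)] $T = c_0 + c_1 B_{1/3,1/3}$ with constants $c_0 \in \R$ and $c_1 \ne 0$.
\end{itemize}
\end{Theorem}

In particular, the logit, probit and arcsine transformations all fail on a set of means $p$ with positive measure.

\section{Gaussian approximation of Dirichlet distributions}
\label{sec:Dirichlet}

Let $\Sx_k$ be the open simplex of all $x = (x_0,\ldots,x_k)$ with positive components and sum $1$, and write $x_I := \sum_{i \in I} x_i$. For $T : \Sx_k \to \R^k$ and $X \sim \mathrm{Dirichlet}(\ba)$, $\ba = (a_0,\ldots,a_k)$, let $R_T(\ba)$ be the infimum of $\rho \bigl( \LL(T(X)), \NN_k(\mu,\Sigma) \bigr)$ over all $\mu$ and all positive definite $\Sigma$. The infimum with $\Sigma$ restricted to diagonal matrices is denoted by $R_T^{\rm diag}(\ba)$.

A \emph{binary tree} is obtained by splitting $\{0,\ldots,k\}$ into two nonempty blocks and splitting these further until only singletons remain. It consists of $k$ splits $\{I_j,J_j\}$, and there are $1 \cdot 3 \cdots (2k-1)$ such trees. The corresponding \emph{tree transformation} is
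\[
	T(x) \ := \ \biggl( \tau \Bigl( \frac{x_{I_j}}{x_{I_j} + x_{J_j}} \Bigr) \biggr)_{j=1}^k .
\]
Interchanging $I_j$ and $J_j$ merely reflects the $j$-th coordinate. It is classical that the $k$ ratios $X_{I_j}/(X_{I_j} + X_{J_j})$ are independent with distributions $\mathrm{Beta}(a_{I_j},a_{J_j})$, see for instance Dennis (1991). This leads to bounds which do not depend on the tree.

\begin{Theorem}
\label{thm:Tree}
For any tree transformation $T$ and $a_{\min} := \min_i a_i \ge 1/2$,
\[
	\log R_T(\ba) \ \le \ \log R_T^{\rm diag}(\ba) \ \le \ \sum_{i=0}^k \frac{1}{18 a_i - 6} .
\]
For fixed $k$ and $a_{\min} \to \infty$, both logarithms are equal to
\[
	\frac{1}{54} \Bigl( \sum_{i=0}^k \frac{1}{a_i} - \frac{1}{a_0 + \cdots + a_k} \Bigr)
		+ O(a_{\min}^{-3/2}) .
\]
\end{Theorem}

\begin{Remark}
Let $\ba = mp$ with $p \in \Sx_k$ and $\max_i p_i / \min_i p_i$ bounded. On the original scale, Ouimet (2022, Theorem~2) bounds the total variation distance to a Gaussian distribution by $O(k/\sqrt{m})$. After a tree transformation, Theorem~\ref{thm:Tree} gives a nonasymptotic bound of order $k^2/m$, and it does so for the stronger measure $\log \rho$.
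\end{Remark}

In dimension $k$, the analogue of Anscombe's equation is a system of $k(k+1)(k+2)/6$ nonlinear partial differential equations for $k$ functions. For parametrizations of this kind in general models, see Hougaard (1982) and Kass (1984). Solving the system gives a converse to Theorem~\ref{thm:Tree}.

\begin{Theorem}
\label{thm:Classification}
Let $T$ be a $C^\infty$ diffeomorphism from $\Sx_k$ onto an open subset of $\R^k$.
\begin{itemize}
\item[(a)] We have $\lim_{m \to \infty} R_T^{\rm diag}(mp) = 1$ for all $p \in \Sx_k$ if and only if $T$ is a tree transformation, up to an affine change of each coordinate.
\item[(b)] Let $k = 2$. We have $\lim_{m \to \infty} R_T(mp) = 1$ for all $p \in \Sx_2$ if and only if $T$ is an affine image of one of the three tree transformations.
\end{itemize}
\end{Theorem}

\begin{Remark}
The proof shows that the three solutions in part~(b) are not affine images of each other. Thus every solution singles out one of the three categories. We have not settled whether part~(b) extends to $k \ge 3$.
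\end{Remark}

\section{Proofs}
\label{sec:Proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Lower}]
Let $X_m \sim \mathrm{Beta}(mp,m(1-p))$ and $v := \sqrt{p(1-p)}$. Suppose that $\rho \bigl( \LL(T(X_m)), \NN(\mu_m,\sigma_m^2) \bigr) \le r < \infty$ along some sequence $m \to \infty$. We have to show that $r \ge L_T(p)$.

For fixed $\delta > 0$, the interval with endpoints $T(p \pm \delta v/\sqrt{m})$ has length $(2 \delta v T'(p) + o(1))/\sqrt{m}$, and it contains $T(X_m)$ with probability $2\Phi(\delta) - 1 + o(1)$. Hence
\[
	2 \Phi(\delta) - 1 + o(1) \ \le \ r \, \frac{2 \delta v T'(p) + o(1)}{\sqrt{2\pi m} \, \sigma_m} .
\]
Letting $m \to \infty$ and then $\delta \to 0$ yields
\begin{equation}
\label{ineq:sigma}
	\limsup \sqrt{m} \, \sigma_m \ \le \ r v T'(p) .
\end{equation}
In particular, $\sigma_m \to 0$. Since the intervals shrink to $T(p)$ while their Gaussian probabilities stay away from $0$, also $\mu_m \to T(p)$. Thus for fixed $x > p$ and large $m$,
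\[
	\Pr(X_m \ge x) \ \le \ r \exp \bigl( - (T(x) - \mu_m)^2/(2\sigma_m^2) \bigr) .
\]
By Stirling's formula, $m^{-1} \log \beta_{mp,m(1-p)} \to - K(p,\cdot)$ locally uniformly, so the left-hand side is at least $\exp(- m K(p,x) + o(m))$. Together with \eqref{ineq:sigma}, this gives
\[
	(T(x) - T(p))^2 \ \le \ 2 K(p,x) \, r^2 v^2 T'(p)^2 .
\]
The same argument works for $x < p$, whence $r \ge L_T(p)$.

Now let $T = \id$. Since $K(p,x) = \int_p^x (y-p)/[y(1-y)] \, \d y$,
\[
	L_\id(p)^{-2} \ = \ \inf_{x \in (0,1)} \int_0^1
		\frac{2 p(1-p) \lambda}{y_\lambda (1 - y_\lambda)} \, \d\lambda ,
	\qquad y_\lambda := (1-\lambda) p + \lambda x .
\]
At $x = p$, the integral equals $1$ and has derivative $2(2p-1)/(3v^2)$ with respect to $x$. So $L_\id(p) > 1$ for $p \ne 1/2$. Replacing $p$ with $p'$ changes $y_\lambda$ by a factor between $1$ and $p'/p$, and $1 - y_\lambda$ by a factor between $1$ and $(1-p')/(1-p)$. So $L_\id$ is continuous. Its divergence at the boundary follows from $K(p,1/2) \le \log 2$.

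Finally, let $(a,b) = (mp,m(1-p))$ with $m$ large, $p_o := (a-1)/(m-2)$ and $s^2 := L_\id(p_o)^2 p_o(1-p_o)/(m-2)$. Then
\[
	\beta_{a,b}(x) \ = \ \beta_{a,b}(p_o) e^{-(m-2) K(p_o,x)}
	\ \le \ \beta_{a,b}(p_o) e^{-(x - p_o)^2/(2s^2)} .
\]
Hence $R_\id(a,b) \le \sqrt{2\pi} \, s \, \beta_{a,b}(p_o)$, and by Stirling's formula this tends to $L_\id(p)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:Convex}]
We have $\d x/\d u = g(x)^2$ and $\partial K(q,x)/\partial x = (x-q)/g(x)^3$. Thus
\[
	\psi_q'(u) \ = \ \frac{x-q}{g(x)} , \qquad
	\psi_q''(u) \ = \ g(x) + (q-x) g'(x) .
\]
The asserted formula follows from $3 g'(x)/g(x) = 1/x - 1/(1-x)$. By the inequality between arithmetic and geometric means,
\[
	\frac{1}{3} \Bigl( 1 + \frac{q}{x} + \frac{1-q}{1-x} \Bigr)
	\ \ge \ \Bigl( \frac{q(1-q)}{x(1-x)} \Bigr)^{1/3} \ = \ \frac{g(q)}{g(x)} ,
\]
with equality only for $x = q$. Since $\psi_q$ and $\psi_q'$ vanish at $\tau(q)$, integrating twice gives \eqref{ineq:K}. For later use we differentiate once more:
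\begin{equation}
\label{eq:third}
	\psi_q'''(u) \ = \ \kappa(x) \psi_q'(u)
	\quad\text{with}\quad
	\kappa \ := \ - g^3 g'' \ = \ \frac{2(1 - g^3)}{9 g^2} \ > \ 0 .
\end{equation}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Envelope}]
At $u = \tau(x)$,
\[
	f(u) \ = \ \beta_{a,b}(x) g(x)^2 \ = \ \frac{x^{\tilde{a}} (1-x)^{\tilde{b}}}{B(a,b)}
	\ = \ \frac{C_{a,b}}{\sqrt{2\pi} \, \sigma_{a,b}} \, e^{- n \psi_q(u)} .
\]
Since $n g(q) = \sigma_{a,b}^{-2}$, Lemma~\ref{lem:Convex} gives the bound for $(\log f)''$ and shows that the density ratio attains its maximum $C_{a,b}$ at $\mu_{a,b}$.

To bound $C_{a,b}$, define $r_c(y)$ for $y > 0$ and $c \ge 0$ by
\[
	\log \Gamma(y + c) \ = \ \log \sqrt{2\pi} + (y + c - 1/2) \log y - y + r_c(y) .
\]
We use the standard facts that $r_0(y) < 1/(12y)$ and
\begin{equation}
\label{eq:Stirling}
	r_c(y) \ = \ \frac{c^2 - c + 1/6}{2y} + O(y^{-2}) \quad\text{as} \ y \to \infty ,
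\end{equation}
see Olver et al.\ (2010, Section~5.11). Substitution into the definition of $C_{a,b}$ gives
\begin{equation}
\label{eq:C}
	\log C_{a,b} \ = \ r_{2/3}(n) - r_{1/3}(\tilde{a}) - r_{1/3}(\tilde{b}) .
\end{equation}
Since $\sinh(z)/z \le e^{z^2/6}$, we have for $t > 0$,
\[
	\frac{t e^{-t/3}}{1 - e^{-t}} \ = \ e^{t/6} \frac{t/2}{\sinh(t/2)}
	\ \ge \ e^{t/6 - t^2/24} \ \ge \ 1 + \frac{t}{6} - \frac{t^2}{24} .
\]
Hence the formula $(\log \Gamma)''(y) = \int_0^\infty t e^{-yt} (1 - e^{-t})^{-1} \, \d t$ implies that
\[
	r_{1/3}''(y) \ = \ \int_0^\infty e^{-yt}
		\Bigl( \frac{t e^{-t/3}}{1 - e^{-t}} - 1 - \frac{t}{6} \Bigr) \, \d t
	\ \ge \ - \frac{1}{12 y^3} .
\]
So $r_{1/3}(y) + 1/(24y)$ is convex with limit $0$ at infinity, and thus $- r_{1/3}(y) \le 1/(24y)$.

It remains to show that $r_{2/3}(n) \le -1/(36m)$ for $m := a + b \ge 1$. With $z := 2/(3m) \le 2/3$,
\[
	r_{2/3}(n) \ = \ - (m - 1/2) \log(1 - z) - 2/3 + r_0(m)
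	\ < \ \frac{z}{8} + \sum_{j=1}^\infty \frac{j-3}{6j(j+1)} z^j .
\]
The coefficients of the series are at most $1/84$, because $(j-6)(j-7) \ge 0$. Therefore
\[
	r_{2/3}(n) \ < \ - \frac{z}{24} - \frac{z^2}{36} + \frac{z^4}{84(1-z)}
	\ \le \ - \frac{z}{24} - \frac{z^2}{36} + \frac{z^2}{63} \ < \ - \frac{1}{36m} . \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Optimal}]
Since $1 \le \Delta \min(\tilde{a},\tilde{b}) \le 2$, the expansion of $\log C_{a,b}$ follows from \eqref{eq:Stirling} and \eqref{eq:C}. We drop the subscripts $a,b$ and write
\[
	f(\mu + \sigma z) \ = \ \frac{C}{\sqrt{2\pi} \, \sigma} \, e^{- z^2/2 - h(z)} ,
	\qquad h(z) \ := \ n \psi_q(\mu + \sigma z) - z^2/2 .
\]
Then $h(0) = h'(0) = h''(0) = 0$, and with $x = \tau^{-1}(\mu + \sigma z)$, formula \eqref{eq:third} gives
\[
	h'''(z) \ = \ \sigma^2 \kappa(x) \cdot \frac{n \sigma (x-q)}{g(x)} .
\]
This has the sign of $z$, so $h(z)/z^2 = \int_0^1 (1-\lambda) h''(\lambda z) \, \d\lambda$ increases with $|z|$ on either side of $0$.

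Next we expand $h$ on $[-2,2]$. From $\Delta = (1 - g(q)^3)/(n g(q)^3)$ and $g^3 \le 1/4$ we obtain $\sigma^2 \kappa(q) = 2\Delta/9$ and $\sigma^2/g(q)^2 \le 4\Delta/3$. Moreover, $|\d g(x)/\d u| = |1 - 2x|/3 \le 1/3$. Consequently, uniformly in $|z| \le 2$,
\[
	g(x) \ = \ g(q) \bigl( 1 + O(\Delta^{1/2}) \bigr) .
\]
As $g$ vanishes at $0$ and $1$, this also shows that $\mu \pm 2\sigma \in (0,\tau(1))$ for small $\Delta$. It follows that $\kappa(x)/\kappa(q)$ and $(x - q)/(\sigma z g(q)^2)$ are both $1 + O(\Delta^{1/2})$. Thus $h'''(z) = (2\Delta/9) z (1 + O(\Delta^{1/2}))$, that is,
\begin{equation}
\label{eq:h}
	h(z) \ = \ \veps z^4 \bigl( 1 + O(\Delta^{1/2}) \bigr)
	\quad\text{for} \ |z| \le 2 , \qquad \veps := \Delta/108 .
\end{equation}
Note that $\log C = 3\veps + O(\Delta^2)$.

Among all Gaussian densities, that of $\NN(\mu,\sigma^2)$ maximizes the likelihood of the two points $\mu \pm \sigma$. Averaging the log-density ratio over these points therefore gives
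\begin{equation}
\label{ineq:twopoint}
	\log R_\tau(a,b) \ \ge \ \log C - \frac{h(1) + h(-1)}{2} \ = \ 2\veps + O(\Delta^{3/2}) .
\end{equation}
On the other hand, for $\NN(\mu,\sigma^2/(1 + 4\veps))$ the log-density ratio at $\mu + \sigma z$ equals
\[
	\log C - \log(1 + 4\veps)/2 + \bigl[ 2 \veps z^2 - h(z) \bigr] .
\]
For $|z| \le 2$, the bracket is at most $\veps + O(\Delta^{3/2})$ by \eqref{eq:h}. For $|z| > 2$ and small $\Delta$ it is negative, because $h(z)/z^2 \ge \min\{h(-2),h(2)\}/4 > 2\veps$. So the log-density ratio is at most $2\veps + O(\Delta^{3/2})$ everywhere.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Unique}]
By Theorem~\ref{thm:Envelope}, (iii) implies (ii), which implies (i). Assume (i). We may take $T$ strictly increasing. Then $T$ is differentiable almost everywhere, and Proposition~\ref{prop:Lower} shows that $L_T(p) = 1$ for almost all $p$.

Let $S := T \circ \tau^{-1}$, and fix a compact interval $A_o \subset (0,\tau(1))$. By Lemma~\ref{lem:Convex} and \eqref{eq:third}, uniformly in $u = \tau(x) \in A_o$ and $v = \tau(p) \in A_o$,
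\[
	2 p(1-p) K(p,x) \ = \ g(p)^4 (u-v)^2 \bigl( 1 + O((u-v)^2) \bigr) .
\]
Since $S'(v) = g(p)^2 T'(p)$, there is a constant $M$ such that for almost all $v \in A_o$,
\begin{equation}
\label{ineq:slope}
	\frac{S(u) - S(v)}{u-v} \ \le \ S'(v) \bigl( 1 + M (u-v)^2 \bigr)
	\quad\text{for all} \ u \in A_o \setminus \{v\} .
\end{equation}
For $A = [u_0,u_1] \subset A_o$ with length $\delta$, let $s(A) := (S(u_1) - S(u_0))/\delta$. For each interior point $v$, one of the slopes $s([u_0,v])$ and $s([v,u_1])$ is at least $s(A)$. Hence \eqref{ineq:slope} gives $S' \ge s(A)/(1 + M\delta^2)$ almost everywhere on $A$. The increment of an increasing function is at least the integral of its derivative, so both halves $A',A''$ of $A$ have slope at least $s(A)/(1 + M\delta^2)$. As $s(A') + s(A'') = 2 s(A)$, we conclude that
\[
	(1 + 2M\delta^2)^{-1} \ \le \ s(A'')/s(A') \ \le \ 1 + 2M\delta^2 .
\]
Now divide $A_o$ into $N$ intervals of equal length. Any two of their slopes differ by a factor of at most $(1 + O(N^{-2}))^N = 1 + O(N^{-1})$, and their average is $s(A_o)$. Letting $N \to \infty$ and using monotonicity between the grid points, we see that $S$ is affine on $A_o$. Since $A_o$ was arbitrary, (iii) follows.
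\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Tree}]
For a block $I$, write $\tilde{a}_I := a_I - 1/3$. By independence and Theorem~\ref{thm:Envelope}, $\log R_T^{\rm diag}(\ba) \le M/24$ with $M := \sum_j (1/\tilde{a}_{I_j} + 1/\tilde{a}_{J_j})$. Each block occurs once in this sum, and it is either a singleton or equal to $I_j \cup J_j$ for some $j$. In the latter case,
\[
	\frac{1}{\tilde{a}_{I_j \cup J_j}} \ \le \ \frac{1}{\tilde{a}_{I_j} + \tilde{a}_{J_j}}
	\ \le \ \frac{1}{4} \Bigl( \frac{1}{\tilde{a}_{I_j}} + \frac{1}{\tilde{a}_{J_j}} \Bigr) .
\]
Thus $M \le \sum_i (a_i - 1/3)^{-1} + M/4$, which proves the first assertion.

By Theorem~\ref{thm:Optimal},
\[
	\log R_T^{\rm diag}(\ba) \ \le \ \frac{1}{54} \sum_{j=1}^k
		\Bigl( \frac{1}{a_{I_j}} + \frac{1}{a_{J_j}} - \frac{1}{a_{I_j \cup J_j}} \Bigr)
		+ O(a_{\min}^{-3/2}) ,
\]
and the sum telescopes to the asserted expression. For the lower bound, let $\mu_j,\sigma_j$ be the parameters from Theorem~\ref{thm:Envelope} for the $j$-th coordinate. Among all Gaussian distributions on $\R^k$, the product of the $\NN(\mu_j,\sigma_j^2)$ maximizes the likelihood of the $2^k$ points $(\mu_j \pm \sigma_j)_{j=1}^k$. So $\log R_T(\ba)$ is at least the sum of the $k$ lower bounds \eqref{ineq:twopoint}.
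\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:Classification}]
Sufficiency follows from Theorem~\ref{thm:Tree} in both parts.

\smallskip

\textsl{A necessary condition.} Fix $p \in \Sx_k$ and suppose that $R_T(mp) \to 1$. Write $x(u) := T^{-1}(u)$, $w := T(p)$,
\[
	\Psi(u) \ := \ \sum_{i=0}^k p_i \log \frac{p_i}{x_i(u)}
	\quad\text{and}\quad H \ := \ D^2 \Psi(w) .
\]
For $X_m \sim \mathrm{Dirichlet}(mp)$, choose $\mu_m, \Sigma_m$ with $\rho \bigl( \LL(T(X_m)), \NN_k(\mu_m,\Sigma_m) \bigr) \to 1$. By the central limit theorem and the delta method, $\sqrt{m} (T(X_m) - w)$ converges in distribution to $\NN_k(0,H^{-1})$. By \eqref{ineq:rho}, the distributions $\NN_k(\sqrt{m}(\mu_m - w), m\Sigma_m)$ have the same weak limit. Hence $\mu_m \to w$ and $m \Sigma_m \to H^{-1}$. The density $f_m$ of $T(X_m)$ is continuous on $T(\Sx_k)$ and satisfies $m^{-1} \log f_m(u) \to - \Psi(u)$. Comparing it with the Gaussian density, we obtain
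\[
	\Psi(u) \ \ge \ (u-w)^\top H (u-w)/2 \quad\text{for all} \ u \in T(\Sx_k) .
\]
The right-hand side is the second order Taylor polynomial of $\Psi$ at $w$. Consequently,
\begin{equation}
\label{eq:cubic}
	D^3 \Psi(w) \ = \ 0 .
\end{equation}
If all $\Sigma_m$ are diagonal, then so is $H$.

\smallskip

\textsl{Part (a), the form of each coordinate.} Let $\ell(u) := (\log x_i(u))_{i=0}^k$ and $\partial_j := \partial/\partial u_j$. Products of vectors in $\R^{k+1}$ are taken componentwise. Since $p$ was arbitrary, we know that on $T(\Sx_k)$,
\[
	\langle x, \partial_j \ell \rangle \ = \ 0 , \qquad
	\langle x, \partial_j \partial_l \ell \rangle \ = \ 0 \ \ (j \ne l) , \qquad
	\langle x, \partial_j \partial_l \partial_r \ell \rangle \ = \ 0 \ \ (\text{all} \ j,l,r) .
\]
Differentiating the second identity and using the third one shows that for $j \ne l$, the vector $\partial_j \partial_l \ell$ is orthogonal to $x, \partial_1 x, \ldots, \partial_k x$. These form a basis of $\R^{k+1}$, so $\partial_j \partial_l \ell = 0$.

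Fix $j$ and an open box in $T(\Sx_k)$. There, $\xi := \partial_j \ell \ne 0$ depends on $u_j$ only, and the three vectors $\xi$, $\xi' + \xi^2$ and $\xi''$ are orthogonal to $x$. (For the second one, differentiate $\langle x,\xi \rangle = 0$ and use $\partial_j x = x \xi$.) Since they depend on $u_j$ only, they are also orthogonal to $\partial_l x$ for all $l \ne j$. So they are collinear, that is,
\[
	\xi' \ = \ (c - \xi) \xi \quad\text{and}\quad \xi'' \ = \ d \, \xi
\]
with smooth scalar functions $c,d$ of $u_j$. By the first equation, each component of $\xi$ is everywhere positive, everywhere negative or identically zero. Let $I$ and $J$ be the index sets of the positive and negative components. Both are nonempty, because $\langle x,\xi \rangle = 0$. Differentiating the first equation and comparing with the second one gives
\[
	2 \xi_i^2 - 3 c \, \xi_i + c^2 + c' - d \ = \ 0 \quad\text{for} \ i \in I \cup J .
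\]
A quadratic polynomial has at most two roots. Thus $\xi_i$ takes a common value $\xi_+$ on $I$ and a common value $\xi_-$ on $J$, and $\xi_+ + \xi_- = 3c/2$.

Let $y := x_I/(x_I + x_J)$. The equation $\langle x,\xi \rangle = 0$ says that $y \xi_+ + (1-y) \xi_- = 0$ and that $\partial_j (x_I + x_J) = 0$. So $y$ depends on $u_j$ only, and $y' = y \xi_+ = - (1-y) \xi_- > 0$. It follows that
\[
	(\log y')' \ = \ \xi_+ + \xi_+'/\xi_+ \ = \ c \ = \ \frac{2}{3} (\xi_+ + \xi_-)
	\ = \ \bigl( \log g(y)^2 \bigr)' .
\]
Hence $\tau(y)$ is a nonconstant affine function of $u_j$. This shows that locally, $T_j(x)$ is an affine function of $\tau(x_I/(x_I + x_J))$. In particular, $T$ is real-analytic, so the representation found on one box is valid on all of $\Sx_k$.

\smallskip

\textsl{Part (a), the tree structure.} Let $(I,J)$ and $(I',J')$ belong to coordinates $j \ne l$. Differentiating $\langle x, \partial_j \ell \rangle = 0$ with respect to $u_l$ gives $\langle x, \partial_j \ell \, \partial_l \ell \rangle = 0$. Since $\partial_j \ell$ is a nonzero multiple of $1_I/x_I - 1_J/x_J$, this means that
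\begin{equation}
\label{eq:splits}
	\frac{x_{I \cap I'}}{x_I x_{I'}} + \frac{x_{J \cap J'}}{x_J x_{J'}}
	\ = \ \frac{x_{I \cap J'}}{x_I x_{J'}} + \frac{x_{J \cap I'}}{x_J x_{I'}} .
\end{equation}
By homogeneity, \eqref{eq:splits} holds for all $x \in (0,\infty)^{k+1}$. Suppose that the supports $I \cup J$ and $I' \cup J'$ intersect, say $i \in I \cap I'$. Letting $x_i \to \infty$ in \eqref{eq:splits} shows that $J \cap J' = \emptyset$. For the same reason, $I \cap J'$ and $J \cap I'$ cannot both be nonempty. Interchanging the two splits if necessary, we may assume that $J \cap I' = \emptyset$. Then \eqref{eq:splits} reads $x_{I \cap I'}/x_{I'} = x_{I \cap J'}/x_{J'}$. The right-hand side does not involve $x_i$, while the left-hand side tends to $1$ as $x_i \to \infty$. So both sides are identically $1$, and $I' \cup J' \subset I$.

Thus for any two of our $k$ splits, either the supports are disjoint, or one support lies in a block of the other split. A family with this property within a set of $N$ elements has at most $N - 1$ members, with equality only for a binary tree. Indeed, the maximal supports are disjoint, and by induction on $N$, a maximal split $\{I,J\}$ and the splits inside its blocks number at most $1 + (|I| - 1) + (|J| - 1)$. A total of $N-1$ requires a single maximal split with full support and equality within both of its blocks. Here $N = k+1$, so part~(a) is proved.

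\smallskip

\textsl{Part (b), a linear system.} For $i = 0,1,2$, let $T^{(i)}$ be the tree transformation which splits off $\{i\}$ first. We write $x = (1-s, st, s(1-t))$ with $s,t \in (0,1)$, so that $T^{(0)}(x) = (u,v) := (\tau(s),\tau(t))$. Let $F := T \circ (T^{(0)})^{-1}$ on the square $(0,\tau(1))^2$. Subscripts $u,v$ denote partial derivatives. If $p$ corresponds to $(s,t)$, then
\[
	\Psi(F(\tilde{u},\tilde{v})) \ = \ \psi_s(\tilde{u}) + s \psi_t(\tilde{v}) .
\]
At its minimizer $(u,v)$, this function has vanishing third derivatives by \eqref{eq:third}, and its Hessian is $g(s) \, \mathrm{diag}(1,\theta)$ with $\theta := s g(t)/g(s)$. By the chain rule, $D\Psi(w) = 0$ and \eqref{eq:cubic}, we obtain $(DF[z])^\top H \, D^2F[z,z] = 0$ for all $z \in \R^2$. Writing $D^2F[z,z] = P_1(z) F_u + P_2(z) F_v$ with quadratic forms $P_1,P_2$, this becomes $z_1 P_1(z) + \theta z_2 P_2(z) = 0$. Comparing coefficients, we find smooth functions $\alpha,\gamma$ such that
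\begin{equation}
\label{eq:system}
	F_{uu} \ = \ - 2 (\alpha/\theta) F_v , \qquad
	F_{uv} \ = \ \alpha F_u + \gamma F_v , \qquad
	F_{vv} \ = \ - 2 \theta \gamma F_u .
\end{equation}
The identities $(F_{uu})_v = (F_{uv})_u$ and $(F_{vv})_u = (F_{uv})_v$, expanded in the basis $F_u,F_v$, yield $\alpha_u = \gamma_v = 3 \alpha \gamma$ and
\begin{equation}
\label{eq:compatible}
	\gamma_u + \gamma^2 + 2 (\alpha/\theta)_v - 2 \alpha^2/\theta \ = \ 0 , \qquad
	\alpha_v + \alpha^2 + 2 (\theta\gamma)_u - 2 \theta \gamma^2 \ = \ 0 .
\end{equation}

\smallskip

\textsl{Part (b), the Jacobian.} Let $W := |\det(F_u,F_v)|^{-3} > 0$. By \eqref{eq:system},
\begin{equation}
\label{eq:W}
	W_u \ = \ - 3 \gamma W , \qquad W_v \ = \ - 3 \alpha W ,
\end{equation}
and so $W_{uv} = (9 \alpha\gamma - 3 \gamma_v) W = 0$. Hence $W = U(s) + V(t)$ for smooth functions $U,V$. In terms of $W$, the equations \eqref{eq:compatible} read
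\begin{align}
\label{eq:W2}
	4 (\theta W_u^2 + W_v^2) \
	&= \ 3W \bigl[ \theta W_{uu} + 2 W_{vv} - 2 W_v \theta_v/\theta \bigr] \\
\nonumber
	&= \ 3W \bigl[ 2 \theta W_{uu} + 2 \theta_u W_u + W_{vv} \bigr] .
\end{align}
Using $\d s/\d u = g(s)^2$, $\d t/\d v = g(t)^2$ and $3 g(s)^2 g'(s) = 1 - 2s$, we compute
\begin{align*}
	\frac{\theta W_{uu}}{g(t)} &= s^2 (1-s) U'' + \frac{2s(1-2s)}{3} U' , &
	\frac{W_{vv}}{g(t)} &= t(1-t) V'' + \frac{2(1-2t)}{3} V' , \\
	\frac{\theta_u W_u}{g(t)} &= \frac{s(2-s)}{3} U' , &
	\frac{W_v \theta_v}{\theta g(t)} &= \frac{1-2t}{3} V' , \\
	\frac{\theta W_u^2}{g(t)} &= s^2(1-s) (U')^2 , &
	\frac{W_v^2}{g(t)} &= t(1-t) (V')^2 .
\end{align*}
Equality of the two brackets in \eqref{eq:W2} now means that $(1-s) (s^2 U')' = t(1-t) V''$. Both sides must be equal to a constant $\lambda$, and \eqref{eq:W2} reduces to
\begin{equation}
\label{eq:W3}
	W \bigl[ 9\lambda - 2s(2-s) U' + 2(1-2t) V' \bigr]
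	\ = \ 4 s^2(1-s) (U')^2 + 4 t(1-t) (V')^2 .
\end{equation}
Suppose that $\lambda \ne 0$. Then $V'(t) = \lambda \log(t/(1-t)) + \mathrm{const}$. For fixed $s$ and $t \to 0$, the bracket in \eqref{eq:W3} diverges, the right-hand side stays bounded, and $W$ has the finite limit $U(s) + V(0+)$. This limit must vanish for every $s$. So $U$ is constant, which contradicts $(1-s)(s^2 U')' = \lambda \ne 0$.

Therefore $\lambda = 0$, and $W = c_1/s + c_2 t + c_3$ with constants $c_1,c_2,c_3$. Comparing the coefficients of $1/s$, $t$ and $1$ in \eqref{eq:W3} gives
\[
	c_1 (c_1 + c_2 + 2c_3) \ = \ c_2 (c_1 + c_2 + 2c_3) \ = \ c_3 (c_1 - c_2) \ = \ 0 .
\]
So $(c_1,c_2,c_3)$ is a multiple of $(0,0,1)$, $(1,-1,0)$ or $(1,1,-1)$. In other words, $W$ is a multiple of $(1 - x_i)/(1 - x_0)$ for $i = 0$, $1$ or $2$.

On the other hand, the Jacobian determinant of $T^{(0)}$ with respect to $(x_1,x_2)$ has modulus $1/(s g(s)^2 g(t)^2)$. By symmetry,
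\[
	|\det DT^{(i)}(x)|^{-3} \ = \ (x_0 x_1 x_2)^2 (1 - x_i) \quad\text{for} \ i = 0,1,2 .
\]
Hence $F^{(i)} := T^{(i)} \circ (T^{(0)})^{-1}$ leads to $W = (1 - x_i)/(1 - x_0)$. By Theorem~\ref{thm:Tree}, each $F^{(i)}$ satisfies a system of the form \eqref{eq:system}, too. In view of \eqref{eq:W}, there is an index $i$ such that $F$ and $F^{(i)}$ have the same coefficients $\alpha,\gamma$. A scalar solution of \eqref{eq:system} is determined by its value and gradient at one point. So the solutions are spanned by the constant $1$ and the two components of $F^{(i)}$, and $T$ is an affine image of $T^{(i)}$.
\end{proof}

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item \textsc{Alfers, D.} and \textsc{Dinges, H.} (1984). A normal approximation for beta and gamma tail probabilities. \textsl{Z. Wahrsch. Verw. Gebiete} \textbf{65} 399--420.
\item \textsc{Anscombe, F. J.} (1964). Normal likelihood functions. \textsl{Ann. Inst. Statist. Math.} \textbf{16} 1--19.
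\item \textsc{Dennis, S. Y.} (1991). On the hyper-Dirichlet type 1 and hyper-Liouville distributions. \textsl{Comm. Statist. Theory Methods} \textbf{20} 4069--4081.
\item \textsc{D{\"u}mbgen, L.}, \textsc{Samworth, R. J.} and \textsc{Wellner, J. A.} (2021). Bounding distributional errors via density ratios. \textsl{Bernoulli} \textbf{27} 818--852.
\item \textsc{Henzi, A.} and \textsc{D{\"u}mbgen, L.} (2023). Various new inequalities for beta distributions. arXiv:2202.06718, Version~9.
\item \textsc{Hougaard, P.} (1982). Parametrizations of non-linear models. \textsl{J. Roy. Statist. Soc. Ser. B} \textbf{44} 244--252.
\item \textsc{Kass, R. E.} (1984). Canonical parameterizations and zero parameter-effects curvature. \textsl{J. Roy. Statist. Soc. Ser. B} \textbf{46} 86--92.
\item \textsc{Kerman, J.} (2011). A closed-form approximation for the median of the beta distribution. arXiv:1111.0433.
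\item \textsc{Marsaglia, G.} and \textsc{Tsang, W. W.} (2000). A simple method for generating gamma variables. \textsl{ACM Trans. Math. Software} \textbf{26} 363--372.
\item \textsc{Olver, F. W. J.}, \textsc{Lozier, D. W.}, \textsc{Boisvert, R. F.} and \textsc{Clark, C. W.}, eds. (2010). \textsl{NIST Handbook of Mathematical Functions}. Cambridge University Press.
\item \textsc{Ouimet, F.} (2022). A multivariate normal approximation for the Dirichlet density and some applications. \textsl{Stat} \textbf{11} e410.
\item \textsc{Peizer, D. B.} and \textsc{Pratt, J. W.} (1968). A normal approximation for binomial, $F$, beta, and other common, related tail probabilities, I. \textsl{J. Amer. Statist. Assoc.} \textbf{63} 1416--1456.
\item \textsc{Sprott, D. A.} (1973). Normal likelihoods and their relation to large sample theory of estimation. \textsl{Biometrika} \textbf{60} 457--465.
\item \textsc{Wilson, E. B.} and \textsc{Hilferty, M. M.} (1931). The distribution of chi-square. \textsl{Proc. Natl. Acad. Sci. USA} \textbf{17} 684--688.
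\end{list}

\end{document}
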